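# The Price of Converging to a Nash Equilibrium with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash Q-learning was introduced to make agents converge to one Nash equilibrium of a general-sum Markov game. Its finite-sample analyses bound regret instead, which allows play to move between equilibria forever. We show that this concession is unavoidable, and we determine what convergence costs. With linear function approximation on countably many states, the optimal regret exponent of a convergent learner is $2/3$ rather than $1/2$, already for two agents and constant feature dimension. On finite state spaces the exponent $1/2$ remains attainable. If the guarantee must cover the policy played in every episode, convergence is far more expensive. For $n\ge3$ agents and horizon $H$, accuracy $\epsilon$ then takes about $\epsilon^{-(n+2)}$ episodes on finite state spaces and $\epsilon^{-\Theta(n+H)}$ episodes on countable ones. The upper bounds assume nothing about the stage games. The lower bounds hold for centralized learners with unlimited computation, even if only the agents' payoffs must converge.

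## 1 Introduction

Multi-agent reinforcement learning (MARL) in general-sum Markov games has two standards of success. The older one is *convergence*: with probability one, the agents should end up at one Nash equilibrium (Bowling and Veloso, 2002). Hu and Wellman (2003) proved a guarantee of this kind for the Q-functions of Nash Q-learning. Their theorem has no rate, and it assumes that the stage games all have global optimal equilibria or all have saddle equilibria.

The newer standard is *sample efficiency*. Liu et al. (2021) bounded the regret over $K$ episodes by $\tilde O(\sqrt K)$ in tabular games. Cisneros-Velarde and Koyejo (2023) gave such a bound under linear function approximation for NQOVI, an optimistic form of Nash Q-learning. They need no assumption on the stage games, and they attribute this to the fact that regret does not ask for convergence to a single equilibrium.

The distinction matters because different equilibria of a general-sum game pay the agents differently. A learner with small regret may alternate forever between an equilibrium that favors one agent and an equilibrium that favors another. This raises the question studied here:

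*Can a learner converge to a single Nash equilibrium of every general-sum game and keep the finite-sample guarantees of Nash Q-learning?*

Under linear function approximation the answer is no. The table gives the exponent $p$ for which accuracy $\epsilon$ takes about $\epsilon^{-p}$ episodes, when $n\ge 3$ and $H\ge4$.

| Accuracy required | Any learner | Convergent, finitely many states | Convergent, countably many states |
|---|---|---|---|
| On average (regret) | $2$ | $\mathbf 2$ | $\mathbf 3$ |
| In every episode | $\le H+2$ (finitely many states) | $\mathbf{n+2}$ | $\mathbf{\Theta(n+H)}$ |

**Contributions.**

- We construct two-agent linear games in which every learner with regret $O(K^a)$, $a<2/3$, fails to converge. No rule for selecting stage equilibria avoids this.
- We show that a finite-sample bound on the policies played by a convergent learner needs a number of episodes exponential in both $n$ and $H$, even when the feature dimension is constant.
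- We give a learner that converges almost surely to a single equilibrium, with no assumption on the stage games, and attains every bold exponent in the table.

### 1.1 Related Works

**Convergence in MARL.** Zinkevich et al. (2005) showed that value iteration can fail to converge in general-sum games. Hart and Mas-Colell (2003) proved an impossibility result for uncoupled dynamics. Both results restrict the form of the algorithm, whereas our obstructions are statistical. Positive results usually need structure in the game or a start near a stable equilibrium (Giannou et al., 2022).

**Last-iterate guarantees.** Our every-episode criterion is the uniform last-iterate guarantee of Liu et al. (2024), who attain the rate $k^{-1/2}$ with one agent. For uncoupled learning in zero-sum games, Fiegel et al. (2025) showed that the conflict between converging and exploring slows the rate. With observed actions, $k^{-1/2}$ is possible in zero-sum matrix games (Hait et al., 2026; Zhang, 2026). These works bound the equilibrium gap. We are not aware of earlier results on the extra cost of settling on one equilibrium.

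**Linear function approximation.** The model extends the linear MDPs of Jin et al. (2020). Xie et al. (2020) observed that stage equilibria are unstable under small changes of the Q-functions. Li et al. (2027) show that the resulting jumps prevent monotone value estimates in zero-sum games. Our results show that in general-sum games every $\sqrt K$-regret learner must sometimes keep switching forever.

Section 2 gives the setting, Section 3 the algorithm and results, and Section 4 the main ideas. Section 5 concludes. The Appendix contains the full proofs.

### 1.2 Notation

We write $\|v\|_B=\sqrt{v^\top Bv}$ and $(x)_+=\max\{x,0\}$. The notation $\tilde O$ hides an absolute power of $\log(2k/\delta)$ and a constant. For finite state spaces this constant depends on $n$, $H$ and the numbers of states and actions. For countable state spaces it depends only on $n$, $H$, $d$ and the numbers of actions.

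## 2 Preliminaries

An episodic Markov game has $n$ agents, horizon $H$, a finite or countably infinite state space $\mathcal S$, an initial state $s_o$, and a finite action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. Its kernels are $\mathcal P_h$, and its rewards $r^i_h(x,a)\in[0,1]$ are deterministic.

Let $\Pi$ be the set of Markov product policies. We give it a metric $\operatorname{dist}$ that sums the coordinate differences with positive summable weights, which makes $\Pi$ compact. Let $V^i(\pi)$ be agent $i$'s expected total reward. Let $\rho^\pi_h(x)$ and $\rho^\pi_h(x,a)$ be the visitation probabilities. For $f=(f_h)_h$, we write $\mathbb E_\pi[f]$ for the expectation of $\sum_h f_h(x_h,a_h)$. An index $M$ means that a quantity is computed in a game $M$ rather than in the true game. Put
$$\operatorname{Gap}(\pi)=\max_i\max_{\pi_i'}\big(V^i(\pi_i',\pi_{-i})-V^i(\pi)\big).$$
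Nash equilibria are the policies with zero gap. By dominated convergence and compactness, $V^i$ and $\operatorname{Gap}$ are continuous on $\Pi$.

**Linear Markov games.** A game is linear for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathcal P_h(x'|x,a)=\langle\phi(x,a),\mu_h(x')\rangle$ and $r^i_h=\langle\phi,\theta^i_h\rangle$. We require $\|\phi\|\le1$, $\|\theta^i_h\|\le\sqrt d$ and $\sum_x\|\mu_h(x)\|\le\sqrt d$.

**Performance metrics.** In episode $k$, a possibly randomized learner chooses $\pi^k\in\Pi$ and observes the resulting states, joint actions and rewards. Its regret is $\operatorname{Regret}(K)=\sum_{k\le K}\operatorname{Gap}(\pi^k)$.

A learner has *regret bound $R$ at level $\delta$* on a family of games if, in each of them, with probability at least $1-\delta$ we have $\operatorname{Regret}(K)\le R(K)$ for all $K$. It has *last-iterate bound $g$* if the same holds for the event that $\operatorname{Gap}(\pi^k)\le g(k)$ for all $k$.

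**Definition 2.1 (Convergence).** A learner is *convergent* on a family if, in each of its games, $\pi^k$ converges almost surely to a Nash equilibrium, which may be random. It *settles* if, in each game, every sequence $V^i(\pi^k)$ converges almost surely.

Convergent learners settle. Our upper bounds give convergence, and our lower bounds assume only settling.

## 3 Convergent Nash learning and its analysis

Our algorithm, *Nash learning with a monotone pointer* (NLMP), keeps a confidence set of games and attaches candidate policies to each of them.

**Candidates for finite $\mathcal S$.** Given $\eta\in(0,1]$ and $\pi\in\Pi$, put
$$\lambda_h(x)=\frac{\eta}{\rho_h^\pi(x)+\eta^2}.$$
Let $W^i_h$ be the value function of $\pi$ for the reward $r^i+|\mathcal A_i|\lambda$. Let $Q^i_h(x,a_i)$ be the average of $r^i_h+\mathcal P_hW^i_{h+1}$ over $a_{-i}\sim\pi_{-i,h}(x)$. We call $\pi$ an *$\eta$-barrier policy* if it is fully mixed and
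$$Q_h^i(x,a_i)+\frac{\lambda_h(x)}{\pi_{i,h}(a_i|x)}=W_h^i(x)\qquad\text{for all }i,h,x,a_i.\tag{1}$$
Such a policy solves each stage game with a logarithmic barrier, which is stronger at rarely visited states. The candidates of a game in episode $k$ are its $\eta_k$-barrier policies.

**Candidates for countable $\mathcal S$.** Fix a semialgebraic rule that selects a Nash equilibrium of every static game on $\mathcal A$. For $w=(w^i_h)$, let $\pi^w$ apply this rule at $(h,x)$ to the payoffs $\langle\phi(x,\cdot),w_h^i\rangle$. We call $\pi^w$ a *Nash-Q policy* of $M$ if these payoffs are its own Q-functions in $M$. Backward induction gives every linear game such a policy, and it is an equilibrium. These policies are the candidates.

In this case we explore by *trembling*. At rate $\tau$, each agent independently replaces its action by a uniform one with probability $\tau$.

By the Hahn–Mazurkiewicz theorem, there is a continuous curve $\Gamma:[0,\infty)\to\Pi$ that maps each interval $[j,j+1]$, $j=0,1,\dots$, onto $\Pi$.

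> **Algorithm 1 (NLMP).** Set $t_0=0$ and $\varepsilon_k=1/\log(k+1)$. In episode $k=1,2,\dots$:
>
> 1. Form the confidence set $\mathcal M_k$ of Lemma A.1.
> 2. Let $\mathcal C_k$ be the set of candidates of games in $\mathcal M_k$. If $\mathcal M_k$ is empty, let $\mathcal C_k=\Pi$.
> 3. Let $t_k$ be the least $t\ge t_{k-1}$ with $\operatorname{dist}(\Gamma(t),\mathcal C_k)\le\varepsilon_k$.
> 4. Choose $\bar\pi^k\in\mathcal C_k$ within $2\varepsilon_k$ of $\Gamma(t_k)$. If $\mathcal M_k\neq\emptyset$, choose $M_k\in\mathcal M_k$ having $\bar\pi^k$ as a candidate.
> 5. Play $\pi^k$, which is $\bar\pi^k$ with trembles added in the countable case.

The parameters $\eta_k$ and the trembles depend on the metric and are specified in Appendix B.

**Theorem 3.1 (Regret of convergent learners).**

(a) *On games with a given finite state space, NLMP is convergent and has regret bound $\tilde O(\sqrt K)$ at any prescribed level.*

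(b) *On linear games with countable state space, NLMP is convergent and has regret bound $\tilde O(K^{2/3})$ at any prescribed level.*

(c) *Let $n\ge2$ and $H\ge4$. There is a family of linear games, with countable state space and two actions per agent, on which no learner that settles has a regret bound $O(K^a)$ with $a<2/3$ at level $1/10$.*

**Theorem 3.2 (Last iterate of convergent learners).**

(a) *On games with a given finite state space, NLMP is convergent and has last-iterate bound $\tilde O(k^{-1/(n+2)})$ at any prescribed level.*

(b) *Let $n,H\ge2$. There is a family of linear games with four states and at most ten actions per agent, with the following property. For each $\alpha>1/(n+2)$ there is $\delta>0$ such that no learner that settles has a last-iterate bound $O(k^{-\alpha})$ at level $\delta$.*

(c) *On linear games with countable state space, NLMP is convergent and has last-iterate bound $\tilde O(k^{-1/(2n+2H+2)})$ at any prescribed level.*

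(d) *Let $n\ge3$ and $H\ge4$. There is a family of linear games, with countable state space and two actions per agent, on which no learner that settles has a last-iterate bound $O(k^{-\alpha})$ with $\alpha>1/(H-1)$ at level $1/10$.*

In each lower bound the games share their rewards and feature map, and $d$ is an absolute constant.

**Sample efficiency.** We focus on exponents because the constants in Theorem 3.1 can be absorbed. Run any other learner until $\log k$ exceeds the hidden constant, and then start NLMP. The combination is convergent. Its regret exceeds that of the first learner by at most $\sqrt K$, or $K^{2/3}$ in the countable case, times an absolute power of a logarithm.

**About the number of agents.** Linear features remove the size of the joint action space from regret bounds. Theorem 3.2(b) shows that an exponential dependence on $n$ returns for convergent learners with last-iterate bounds. An elementary benchmark confirms that convergence is the cause.

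**Proposition 3.3.** *On a given finite state space, a learner that need not converge can achieve the last-iterate bound $\tilde O(k^{-1/(H+2)})$. If actions after the first step are known to have no effect, as in Theorem 3.2(b), it can achieve $\tilde O(k^{-1/3})$.*

**Comparison with Cisneros-Velarde and Koyejo (2023).** By Theorem 3.1(c), no version of NQOVI can be both convergent and $\sqrt K$-regret, however it selects equilibria.

Their covering lemma keeps the opponents' policy fixed, although in the algorithm it depends on the data. The rounding device of Xie et al. (2020) addresses this. If the parameters are rounded before a fixed equilibrium rule is applied, the value functions range over a finite class whose log-cardinality is of order $nd+d^2$ up to logarithms, and the $\sqrt K$ rate is retained. None of our proofs uses their theorem.

**Comparison with Hu and Wellman (2003).** We need no condition on the stage games, and it is the played policies that converge. On the other hand, our games are episodic rather than discounted, and NLMP is centralized, model-based and not computationally efficient.

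## 4 Proving the main results

Two lemmas drive the upper bounds.

**Lemma 4.1 (The pointer stops).** *Suppose some $\pi^0\in\Pi$ satisfies $\operatorname{dist}(\pi^0,\mathcal C_k)\le\varepsilon_k$ for all large $k$. Then $\bar\pi^k$ converges.*

**Lemma 4.2 (Barrier policies).** *Let $\mathcal S$ be finite and $D=H|\mathcal S|\max_i|\mathcal A_i|$. Every game has an $\eta$-barrier policy for each $\eta\in(0,1]$. These can be chosen so that $\operatorname{dist}(\pi^\eta,\pi^0)=O(\eta^c)$ for some $\pi^0$ and $c>0$. Every $\eta$-barrier policy $\pi$ has two properties.*

(i) *For every $\nu=(\pi_i',\pi_{-i})$ and every function $u$ with values in $[0,\beta]$,*
$$V^i(\nu)+\mathbb E_\nu[u]\le V^i(\pi)+\eta(D+H\beta^2)+\mathbb E_\pi[u^2]/\eta.$$

(ii) *For every $\nu\in\Pi$, we have $\rho_h^\pi(x,a)\ge(3D)^{-nH}\eta^n\rho_h^\nu(x,a)$.*

**The role of these lemmas.** The learner never has to identify $\pi^0$. It is enough that the pointer eventually cannot pass it, which is a continuous version of identification by enumeration (Gold, 1967).

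Property (i) replaces optimism: it charges the uncertainty of every deviation to uncertainty that $\pi$ itself encounters. Barriers play this role in contextual bandits (Agarwal et al., 2014) and zero-sum matrix games (Hait et al., 2026). Following an algebraic path of logarithmically perturbed equilibria goes back to Harsanyi (1975). With infinitely many states the path need not be algebraic, and it can oscillate.

### 4.1 Proof sketch of the lower bounds

**Countably many states.** An unknown prize lies at the end of a corridor. Advancing costs a random amount that is often tiny, so a small probability $p$ of advancing is almost free. A further agent votes "odd" or "even", and its best vote alternates infinitely often as $p\to0$.

A learner that settles must eventually commit to one vote. At the scales where that vote is wrong, exploring with probability $p$ creates a gap of nearly $p$. Exploration is then as costly as in explore-then-commit, which gives $K^{2/3}$. In a corridor of length $m$ the same restriction applies at every step, so a policy with gap $g$ reaches the prize with probability about $g^m$.

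**Many agents.** We use a game whose equilibria form a path. Outcomes near one end can be observed from the other half only if all $n$ agents deviate together. A learner that settles therefore knows little about one end.

We perturb the game so that its half of the path first becomes isolated and later disappears. The learner must then jump to the poorly known end, where no policy is safe.

## 5 Conclusion

Convergence to one equilibrium is compatible with $\sqrt K$ regret in finite games. It raises the regret exponent to $2/3$ under linear function approximation, and it makes last-iterate guarantees exponentially expensive.

One exponent is determined only up to a constant factor: for countable state spaces, the last-iterate exponent lies between $\max\{n+2,H-1\}$ and $2(n+H+1)$. Closing this gap remains open, as does extending the upper bounds to uncountable state spaces and discounted games.

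# APPENDIX

## A Auxiliary results

We use the following standard facts.

- **(F1)** A semialgebraic correspondence with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $\eta\in(0,1]$ has a limit at $0$, approached at rate $O(\eta^c)$ for some $c>0$ (Bochnak et al., 1998).
- **(F2)** If $f(\vartheta,x)$ is semialgebraic, the class $\{f(\vartheta,\cdot)\}$ has finite pseudo-dimension (Stengle and Yukich, 1989). A $[0,H]$-valued class of finite pseudo-dimension has a $1/m$-net in $L^1(\mu)$ of size $(2m)^{O(1)}$, for every distribution $\mu$. With probability $1-\delta$, an i.i.d. sample from $\mu$ satisfies $\sum_{l\le m}f(X_l)\le2m\,\mu(f)+O(\log(2m/\delta))$ for all $f$ in the class (Haussler, 1992). The constants do not depend on $\mu$.
- **(F3)** The mean $\hat p$ of $N$ independent Bernoulli($p$) variables satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-Nt^2}$, by Chernoff's bound.
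- **(F4)** For adapted $X_j\in[0,H]$, with probability $1-\delta$ the sum of the first $k$ conditional means is at most $2\sum_{j\le k}X_j+2H\log(1/\delta)$.
- **(F5)** Let $\phi_j$ be predictable with $\|\phi_j\|\le1$, and let $\Lambda_k=I+\sum_{j<k}\phi_j\phi_j^\top$. Then $\sum_{j\le k}\|\phi_j\|^2_{\Lambda_j^{-1}}\le2d\log(1+k)$. For martingale differences $|\xi_j|\le H$, with probability $1-\delta$ we have $\|\sum_{j<k}\phi_j\xi_j\|^2_{\Lambda_k^{-1}}\le H^2(d\log(1+k)+2\log(1/\delta))$ (Abbasi-Yadkori et al., 2011).

For the countable case, call a function $\langle\phi(x,a),\omega\rangle+\|\phi(x,a)\|_B$ with $B\succeq0$ a *score*. Let $\Pi_0$ consist of the policies $\pi^w$ with trembles of the following form. At each step, one rate is used on the states where the average over $a$ of some score is at least some threshold, and another rate is used elsewhere. In particular, $\Pi_0$ contains the uniform policy $\mathrm{unif}$.

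Let $\Pi_1$ consist of $\Pi_0$ and the policies obtained from it by letting one agent respond greedily to the others for some linear Q-functions, with ties broken by index. In every linear game, $\Pi_1$ contains a best response of each agent to each member of $\Pi_0$.

**Lemma A.1 (Confidence sets).** *From the data before episode $k$ one can define a set of games $\mathcal M_k$ and a function $v_k(h,x,a)\in[0,1]$, nonincreasing in $k$, such that the following hold for a nondecreasing sequence $1\le\beta_k=\tilde O(1)$.*

(i) *With probability at least $1-\delta/(2k^2)$, the true game lies in $\mathcal M_k$ and $\sum_{j\le k}\mathbb E_{\pi^j}[v_j^2]\le\beta_k$. Call this event $\mathcal E_k$.*

(ii) *For $M,M'\in\mathcal M_k$,*
$$|V^i_M(\nu)-V^i_{M'}(\nu)|\le\beta_k\mathbb E^M_\nu[v_k],\qquad \mathbb E^M_\nu[v_k^e]\le\beta_k\mathbb E^{M'}_\nu[v_k^e].$$
*In the finite case $e=2$ and $\nu\in\Pi$ is arbitrary. In the countable linear case $e=1$ and $\nu\in\Pi_1$.*

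**Lemma A.2 (Trembles).** *Let $\bar\pi$ be a Nash-Q policy of a linear game $M$. Let $0<\eta\le\bar\tau\le1$ and $v_h=\|\phi\|_{B_h}$. Adding trembles at rates in $[\eta,\bar\tau]$ yields some $\pi\in\Pi_0$ with*
$$\operatorname{Gap}_M(\pi)\le4nH^2|\mathcal A|^H\eta,\qquad \mathbb E^M_\pi[v]\ge(\bar\tau^n/4)^H\eta^{n+H}\,\mathbb E^M_{\mathrm{unif}}[v].$$

**Lemma A.3 (Change of measure).** *Suppose two games differ only in the mean of a $\pm1$ coin that is tossed at most once per episode, with all means in $[-1/2,1/2]$. Let $I(\pi)$ be the expected squared difference of the means under $\pi$, counted as zero when there is no toss. Consider a set of policy sequences $(\pi^1,\dots,\pi^T)$ of bounded length, each with $\sum_{k<T}I(\pi^k)\le B$. The probability that a learner's policies begin with a member of this set differs by at most $\sqrt B$ between the two games.*

**Linear representation.** In our hard families the rewards are known, and there are at most $d_0$ distinct reward functions, for an absolute constant $d_0$. Each transition is a mixture, with known weights, of $d_0$ distributions attached to the step. Let $\phi$ list the weights and rewards, divided by $\sqrt{2d_0}$ and padded with zeros to dimension $2d_0^3$. This makes the family linear, with the normalization of Section 2.

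## B Proving the upper bounds

The rates below hold on $\bigcap_k\mathcal E_k$, which has probability at least $1-\delta$.

### B.1 Proof of Theorems 3.1(a) and 3.2(a)

Take $\eta_k=k^{-\alpha}$ with $\alpha\in(0,1)$, and write $M=M_k$ and $u=\beta_kv_k$. For a deviation $\nu$ of agent $i$ from $\pi^k$, Lemma A.1(ii) gives
$$V^i(\nu)-V^i(\pi^k)\le\big(V^i_M(\nu)+\mathbb E^M_\nu[u]-V^i_M(\pi^k)\big)+\mathbb E^M_{\pi^k}[u].$$
Lemma 4.2(i), applied in $M$, bounds both terms. For the second, take the deviation to be $\pi^k$ itself. Using Lemma A.1(ii) again,
$$\operatorname{Gap}(\pi^k)\le2\eta_k(D+H\beta_k^2)+2\beta_k^3\,\mathbb E_{\pi^k}[v_k^2]/\eta_k.$$
By Lemma A.1(i), the regret is $\tilde O(K^{1-\alpha}+K^\alpha)$. The choice $\alpha=1/2$ gives the rate in Theorem 3.1(a).

For the last iterate, take any $\nu\in\Pi$ and $j\le k$. Pass to $M_j$, apply Lemma 4.2(ii), and pass back:
$$\mathbb E_\nu[v_k^2]\le\mathbb E_\nu[v_j^2]\le\beta_k^2(3D)^{nH}\eta_k^{-n}\,\mathbb E_{\pi^j}[v_j^2].$$
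Averaging over $j$ gives $\mathbb E_\nu[v_k^2]=\tilde O(k^{n\alpha-1})$. By Cauchy–Schwarz, every value in $M_k$ is within $\tilde O(k^{(n\alpha-1)/2})$ of the true value. Lemma 4.2(i) with $\beta=0$ gives $\operatorname{Gap}_{M_k}(\pi^k)\le D\eta_k$. The choice $\alpha=1/(n+2)$ gives the rate in Theorem 3.2(a).

### B.2 Proof of Theorems 3.1(b) and 3.2(c)

Every policy satisfies $\mathbb E_\nu[v_k]\le|\mathcal A|^H\mathbb E_{\mathrm{unif}}[v_k]$. Best responses to $\pi^k\in\Pi_0$ can be taken in $\Pi_1$, so Lemma A.1(ii) gives
$$\operatorname{Gap}(\pi^k)\le\operatorname{Gap}_{M_k}(\pi^k)+2\beta_k|\mathcal A|^H\,\mathbb E_{\mathrm{unif}}[v_k].\tag{2}$$
Put $\tau_k=(\log(k+2))^{-1/(nH)}$. We add no trembles when $\mathcal M_k$ is empty.

*Regret.* Tremble at rate $\tau_k$ everywhere in the episodes $k\in\{\lceil l^{3/2}\rceil:l\ge1\}$, and not at all in the others. A trembling episode $j\le k$ satisfies
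$$\mathbb E_{\pi^j}[v_j^2]\ge\mathbb E_{\mathrm{unif}}[v_k^2]/\log(k+2).$$
There are $\lfloor k^{2/3}\rfloor$ such episodes, so $\mathbb E_{\mathrm{unif}}[v_k]=\tilde O(k^{-1/3})$. By (2), every other episode has gap $\tilde O(k^{-1/3})$. The trembling episodes cost at most $HK^{2/3}$ in total.

*Last iterate.* Let $\eta_k=k^{-1/(2n+2H+2)}$. Obtain $\pi^k$ from Lemma A.2, applied in $M_k$ with $v=v_k$, $\eta=\eta_k$ and $\bar\tau=\max\{\eta_k,\tau_k\}$. For $j\le k$, that lemma and Lemma A.1(ii) give
$$\mathbb E_{\mathrm{unif}}[v_k]\le\mathbb E_{\mathrm{unif}}[v_j]\le\tilde O(\eta_k^{-n-H})\,\mathbb E_{\pi^j}[v_j].$$
Also $\sum_{j\le k}\mathbb E_{\pi^j}[v_j]\le\sqrt{kH\beta_k}$. Hence $\mathbb E_{\mathrm{unif}}[v_k]=\tilde O(k^{-1/2}\eta_k^{-n-H})=\tilde O(\eta_k)$, and (2) gives $\operatorname{Gap}(\pi^k)=\tilde O(\eta_k)$.

### B.3 Convergence

By Borel–Cantelli, almost surely $\mathcal E_k$ holds for all large $k$.

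In the finite case, $\mathcal C_k$ then contains the barrier policy $\pi^{\eta_k}$ of the true game. Its distance from $\pi^0$ decays polynomially, so it is eventually below $\varepsilon_k$. In the countable case, $\mathcal C_k$ eventually contains a fixed Nash-Q policy of the true game. In both cases Lemma 4.1 applies. The trembles vanish, so $\pi^k$ converges.

After discarding finitely many episodes, the estimates above still show that the average gap tends to zero. By continuity, the limit has zero gap. ∎

## C Proving the lower bounds

### C.1 Proof of Theorems 3.1(c) and 3.2(d)

**The games.** Fix $m\ge1$. We define three-agent games $G(\vartheta)$, $\vartheta\in[0,1/2]$, with horizon $m+3$. Extra agents and steps are idle. Rewards lie in $[-1,1]$ and are zero unless stated. The map $r\mapsto(1+r)/2$ restores the normalization and halves all gaps.

An *index* is a fresh draw of $j\ge1$ with probability $2^{-j}$. "Play ends" means a move to an absorbing state. The decreasing tolls $\chi_j$ are chosen below.

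1. Agent 3 votes odd or even. Agent 1 receives $1$ if the vote is odd.
2. With probability $1/2$, play passes freely into the corridor. Otherwise an index $j$ is drawn. If its parity differs from the vote, play ends. If it agrees, agent 3 sees $j$ and either ends play or pays $\chi_j$ to enter the corridor.
3. The corridor has stages $l=1,\dots,m$. The state is $(l,j)$ for a fresh index $j$. Agents 1 and 2 each choose whether to *push*. An agent who pushes pays $2^{-j^2}$, and the other receives $1$. Play continues if someone pushes and ends otherwise. Agent 3 receives $1$ if someone pushes at stage 1.
4. If play passes stage $m$, a $\pm1$ coin with mean $\vartheta$ determines the last state, and agent 1 receives its value.

For a given policy, let $p_l$ be the probability that someone pushes at stage $l$, averaged over the index. Put $p=p_1$. The corridor is entered with probability at least $1/2$. So, conditional on entering, agents 1 and 2 can gain at most twice the gap by deviating.

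**Claim 1.** *For each $t\in(0,1]$ there is $\omega(t)>0$, independent of the tolls, such that $p\ge t$ forces a gap of at least $\omega(t)$ in $G(0)$.*

*Proof.* By compactness, it suffices to show that $p=0$ at every equilibrium of the corridor. Suppose $p>0$, and let $l$ be the last stage with $p_1\cdots p_l>0$. Continuing beyond stage $l$ is worth zero. An agent who pushes at stage $l$ therefore gains strictly by not doing so. ∎

**Claim 2.** *For each $\xi>0$ there is $c_\xi>0$ such that every policy satisfies*
$$\operatorname{Gap}_{G(\vartheta)}(\pi)+p\ge c_\xi\big(\vartheta+\max_lp_l\big)^{1+\xi}.\tag{3}$$

*Proof.* Let $g$ be the gap and $x=\vartheta+\max_lp_l$. We may assume $x>0$. Conditional on entering, each of agents 1 and 2 earns at most $(m+1)p$.

Suppose one of them deviates by pushing exactly when the index exceeds $N$. It pays at most $m2^{-N^2}$, and it reaches every stage and the coin with probability at least $2^{-Nm}$. At each stage reached, its expected bonus is the other agent's probability of pushing. Adding the two deviation inequalities gives
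$$2^{-Nm}x\le4g+2(m+1)p+2m2^{-N^2}.$$
Take the least $N\ge1$ with $4m2^{-N^2}\le2^{-Nm}x$. Then $N=O(1+\sqrt{\log(2/x)})$, so $2^{-Nm}$ is at least a constant times $x^\xi$. ∎

**The tolls.** Put $\chi_0=1$. Recursively choose increasing integers $K_J$ with
$$\log K_J\ge18\cdot2^J+1/\omega(\chi_{J-1}),$$
and set $\chi_J=1/(4K_J)$.

**Claim 3.** *Suppose that $p>\chi_{J-1}$, or that the vote differs from the parity of $J$ with probability at least $1/3$. Then*
$$p\le\operatorname{Gap}_{G(0)}(\pi)\log K_J+1/K_J.\tag{4}$$

*Proof.* For $p>\chi_{J-1}$ this follows from Claim 1. For $p\le4\chi_J$ it is trivial. So let $4\chi_J<p\le\chi_{J-1}$. With optimal toll decisions, a vote is worth
$$\frac p2+\frac12\sum_{j\text{ of that parity}}2^{-j}(p-\chi_j)_+$$
to agent 3. Terms with $j<J$ vanish, and $p-\chi_j\in[3p/4,p]$ for $j\ge J$.

Among $j\ge J$, the weights with the parity of $J$ sum to $\frac432^{-J}$, and the others sum to $\frac232^{-J}$. Voting for the parity of $J$ is therefore better by at least $2^{-J}p/6$. The gap is at least $2^{-J}p/18$. ∎

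**Consequence of settling.** In $G(0)$ we have $|V^1(\pi)-\Pr_\pi(\text{odd})|\le mp$. Suppose that $\lim_kV^1(\pi^k)\ge1/2$ with probability at least $1/2$, and consider even $J$. The opposite case is the same with odd $J$.

There is $k_0$ such that, with probability at least $0.4$, we have $V^1(\pi^k)\ge0.4$ for all $k>k_0$. Once $m\chi_{J-1}\le0.05$, each such policy meets the hypothesis of Claim 3. Thus, for arbitrarily large $K=K_J$,
$$\Pr\nolimits_{G(0)}\big(\text{(4) holds for all }\pi^k\text{ with }k>k_0\big)\ge0.4.\tag{5}$$

**Proof of Theorem 3.1(c).** Take $m=1$, and suppose the regret bound is $CK^a$ with $0<a<2/3$. By (5), with probability at least $0.3$ in $G(0)$,
$$\sum_{k\le K}p(\pi^k)\le B:=k_0+1+CK^a\log K.$$
Let $\vartheta=1/(10\sqrt B)$. Since $I(\pi)\le\vartheta^2p$, Lemma A.3 shows that the same event has probability at least $0.2$ in $G(\vartheta)$. On this event, (3) gives regret at least $c_\xi K\vartheta^{1+\xi}-B$ in $G(\vartheta)$.

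Choose $\xi$ with $a(3+\xi)<2$. For large $K$ this regret exceeds $CK^a$, which contradicts the level $1/10$.

For $n=2$, delete agent 2. Claims 1 and 3 are unchanged. We used only the term $\vartheta$ in (3), and that term comes from agent 1's deviation. ∎

**Proof of Theorem 3.2(d).** Take $m=H-3$, and suppose the last-iterate bound is $Ck^{-\alpha}$. By lowering $\alpha$, we may assume $1/(m+2)<\alpha<1/m$. By (5), with probability at least $0.3$ in $G(0)$,
$$\operatorname{Gap}_{G(0)}(\pi^k)+p(\pi^k)\le C'k^{-\alpha}\log K\qquad(k_0<k\le K).$$
The probability of a toss is at most $(\max_lp_l)^m$. By (3), on this event the toss probabilities of the first $K$ episodes sum to at most
$$B=C_\xi K^{1-m\alpha/(1+\xi)}\log^mK.$$
Let $\vartheta=1/(10\sqrt B)$. By Lemma A.3, the event has probability at least $0.2$ in $G(\vartheta)$. On it, (3) gives
$$\operatorname{Gap}_{G(\vartheta)}(\pi^K)\ge c_\xi\vartheta^{1+\xi}-C'K^{-\alpha}\log K.$$
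Since $(1-m\alpha)/2<\alpha$, the right side exceeds $CK^{-\alpha}$ for small $\xi$ and large $K$. This is a contradiction. ∎

### C.2 Proof of Theorem 3.2(b)

**The games.** At $s_o$, each agent $j$ announces a label $\ell_j\in\{-2,\dots,2\}$. Agent 1 also chooses a sign $y\in\{\pm1\}$. The *outcome* $o$ is the point of $[\min_j\ell_j,\max_j\ell_j]$ closest to $0$.

Agent 1 receives $\mathbf 1\{\ell_1=\ell_2\}$. Every other agent receives
$$\frac12+\frac1{12}\Big(3y+\frac1{n-1}\sum_{j\ge2}\big(y\ell_j-\ell_j^2/4\big)\Big)\in[0,1].$$
The next state is a $\pm1$ coin with mean $y\vartheta_o$. At step 2, agent 1 receives $1$ if the coin is $+1$, and play ends. The unknown parameter is $(\vartheta_{-2},\dots,\vartheta_2)\in[-0.01,0.01]^5$.

**Approximate equilibria.** Let $\pi$ have gap at most $g$ in some game of the family, and put $s=\mathbb E[y]$. Call a label $\ell$ *wrong* if $|s-\ell/2|\ge3/8$. We claim that each agent uses wrong labels with probability at most $\kappa g$, where $\kappa=1540n$.

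For $j\ge2$, label $\ell$ has expected score $s\ell-\ell^2/4=s^2-(s-\ell/2)^2$. Some label has $|s-\ell/2|\le1/4$, so a wrong label loses at least $5/64$ in score. Hence agent $j$ is wrong with probability at most $154ng$.

For agent 1 we may assume $154ng\le1/10$, since otherwise $\kappa g>1$. Replacing its wrong labels by agent 2's most likely label gains at least $1/5-1/10-1/100$ per unit of probability. This proves the claim.

The agents act independently, so
$$s\le\tfrac18\Rightarrow\Pr(o\ge1)\le(\kappa g)^n,\qquad s\le\tfrac12\Rightarrow\Pr(o=2)\le(\kappa g)^n,\tag{6}$$
$$s\ge\tfrac12\Rightarrow\Pr(o\le0)\le n\kappa g,\qquad s\ge\tfrac78\Rightarrow\Pr(o\le1)\le n\kappa g.\tag{7}$$
Agent 1 can reset its sign while keeping its label. Therefore
$$g\ge\mathbb E[\vartheta_o\mathbf 1\{y=-1\}],\qquad g\ge-\mathbb E[\vartheta_o\mathbf 1\{y=1\}].\tag{8}$$
Finally, $V^2(\pi)$ is within $ng$ of
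$$\tfrac12+\tfrac1{12}\big(3s+\max_\ell(s\ell-\ell^2/4)\big),$$
which is continuous and strictly increasing in $s$. So if the gaps vanish and the payoffs converge, then $s$ converges.

For $\zeta,b>0$, let $G[u]$ be the game with parameter $(\zeta,\zeta,\zeta,b,u)$.

**Claim 4.** *Let $u>0$ and $g\le u/(100n\kappa)$. A policy with gap at most $g$ in both $G[u]$ and $G[-u]$ has $s<1/2$.*

*Proof.* Suppose $s\ge1/2$. In $G[u]$, (7) and (8) give $g\ge u(\Pr(y=-1)-n\kappa g)$. Hence $\Pr(y=-1)\le1/50$, and so $s\ge7/8$. In $G[-u]$, (7) and (8) now give
$$g\ge u(1-1/50-n\kappa g)-n\kappa g\ge u/2,$$
a contradiction. ∎

**Parameters.** Suppose a learner settles and has last-iterate bound $g(k)=Ck^{-\alpha}$. We may assume $1/(n+2)<\alpha<1/n$. Then $\gamma=(1-n\alpha)/2$ lies in $(0,\alpha)$.

Choose $\alpha'\in(\gamma,\alpha)$, then $q>1$ with $q\gamma<\alpha'$, and then an integer $L$ with $q^L\alpha>1$. We derive a contradiction at level $\delta=1/(10(L+1))$.

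For a large integer $K$, put
$$K_j=\lceil K^{q^j}\rceil,\qquad u_j=K_j^{-\alpha'},\qquad b=u_0,\qquad\zeta=1/K.$$
Let $e_k=(\kappa g(k))^n$, so that $\sum_{k\le N}e_k=O(N^{2\gamma})$. Write $s_k$ for the mean sign under $\pi^k$. All limits below are as $K\to\infty$.

*Step 1: the learner is confined.* Consider the game with parameter $0$. With probability at least $0.9$ the guarantee holds, and then $s_k$ converges. Reversing signs and labels, and replacing $\vartheta_o$ by $-\vartheta_{-o}$, preserves all gaps. So we may assume that, with probability at least $0.45$, the guarantee holds and the limit is at most $0$.

By (6), there is $k_0$ such that, with probability at least $0.4$,
$$s_k\le1/8\quad\text{and}\quad\Pr\nolimits_{\pi^k}(o\ge1)\le e_k\qquad\text{for all }k>k_0.$$
Call episode $k$ *confined* if $s_k\le1/2$ and $\Pr_{\pi^k}(o=2)\le e_k$. Let $T$ be the first episode after $k_0$ that is not confined.

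Compare the game with parameter $0$ to $G[0]$ over $K$ episodes. Lemma A.3 applies with $B=K\zeta^2+b^2(k_0+O(K^{2\gamma}))=o(1)$. Therefore
$$\Pr\nolimits_{G[0]}(T>K_0)\ge0.4-o(1).$$

*Step 2: it cannot leave.* Suppose $K_j<T\le K_{j+1}$ with $j<L$. Then $g(T)=o(u_j)$. By Claim 4 and (6), $\pi^T$ has gap greater than $g(T)$ in $G[u_j]$ or in $G[-u_j]$. Each of these two events has probability at most $\delta$ in the corresponding game.

The episodes between $k_0$ and $T$ are confined. So Lemma A.3 compares $G[\pm u_j]$ with $G[0]$ using $B=u_j^2(k_0+O(K_{j+1}^{2\gamma}))$, which is $o(1)$ because $q\gamma<\alpha'$. Hence
$$\Pr\nolimits_{G[0]}(K_j<T\le K_{j+1})\le2\delta+o(1).$$

*Step 3: it cannot stay.* If $T>K_L$, then episode $K_L$ is confined. By (8), its gap in $G[0]$ is at least $\zeta(1/4-e_{K_L})$. But $g(K_L)=o(\zeta)$, since $q^L\alpha>1$. Thus $\Pr_{G[0]}(T>K_L)\le\delta$ for large $K$.

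The three steps give $0.4\le(2L+1)\delta+o(1)\le0.2+o(1)$, a contradiction. ∎

## D Remaining proofs

**Proof of Lemma 4.1.** The minimum defining $t_k$ exists because $\Gamma$ is continuous and covers $\Pi$ on every interval $[j,j+1]$. Suppose the hypothesis holds for $k>k_0$, and choose $t^*\ge t_{k_0}$ with $\Gamma(t^*)=\pi^0$. By induction, $t_k\le t^*$ for all $k$. The nondecreasing sequence $t_k$ therefore converges, and so do $\Gamma(t_k)$ and $\bar\pi^k$. ∎

**Proof of Lemma 4.2.** Map $\pi$ to the policy whose $(i,h,x)$ component maximizes
$$\sum_{a_i}\big(p(a_i)Q^i_h(x,a_i)+\lambda_h(x)\log p(a_i)\big)$$
over the simplex. The maximizer is unique, interior and continuous in $\pi$, so Brouwer's theorem gives a fixed point. At a fixed point, the left side of (1) does not depend on $a_i$. Averaging under $\pi_{i,h}$ shows that it equals $W^i_h(x)$. The conditions are semialgebraic in $(\eta,\pi)$, so (F1) gives $\pi^\eta$ and $\pi^0$.

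(i) Telescoping (1) along a trajectory of $\nu$ gives
$$V^i(\nu)+\mathbb E_\nu[\lambda/\pi_i]=W_1^i(s_o)=V^i(\pi)+|\mathcal A_i|\,\mathbb E_\pi[\lambda]\le V^i(\pi)+\eta D.$$
We have $u\le\lambda/\pi_i+u^2\pi_i/\lambda$. Also $\rho^\nu_h(x,a)\pi_{i,h}(a_i|x)\le\pi_h(a|x)$, so
$$\rho_h^\nu(x,a)\,\frac{\pi_{i,h}(a_i|x)}{\lambda_h(x)}\le\frac{\rho^\pi_h(x,a)}\eta+\eta\,\rho_h^\nu(x,a).$$
Multiply by $u^2$, sum, and combine with the first display.

(ii) Let $t\ge h$, and let $p$ be the probability under $\pi$ of moving from $(h,x)$ to $(t,x')$. Then $\rho^\pi_t(x')+\eta^2\ge p(\rho_h^\pi(x)+\eta^2)$, so $p\lambda_t(x')\le\lambda_h(x)$. Hence $W^i_h(x)\le H+D\lambda_h(x)$. Since $Q\ge0$, (1) gives
$$\pi_{i,h}(a_i|x)\ge\frac{\lambda_h(x)}{H+D\lambda_h(x)}\ge\frac1{3D}\min\Big\{1,\frac\eta{\rho_h^\pi(x)}\Big\}.$$
Thus $\rho_h^\pi(x,a)\ge(3D)^{-n}\min\{\rho_h^\pi(x),\eta^n\}$. Induction on $h$ yields $\rho_h^\pi(x,a)\ge(3D)^{-nh}\eta^n\rho_h^\nu(x,a)$. ∎

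**Proof of Lemma A.1, finite case.** Let $N_k(z)$ count the visits to $z=(h,x,a)$ before episode $k$, and let $\hat{\mathcal P}$ be the empirical kernel. Put
$$v_k=(1+N_k)^{-1/2},\qquad\iota=\log(8H|\mathcal S|^2|\mathcal A|k^3/\delta).$$
Let $\mathcal M_k$ contain the games that reproduce the observed rewards and satisfy, at every visited $z$,
$$\Big|\sqrt{\mathcal P^M(x'|z)}-\sqrt{\hat{\mathcal P}(x'|z)}\Big|\le\sqrt{\iota/N_k(z)}\qquad\text{for all }x'.$$
By (F3) and a union bound over $z$, $x'$ and the count, the true game is excluded with probability at most $\delta/(4k^2)$. The realized values of $v_j^2$ over $k$ episodes sum to at most $H|\mathcal S||\mathcal A|(1+\log k)$. With (F4), this proves (i).

For $M,M'\in\mathcal M_k$, the square roots of the kernel entries differ by at most $\sqrt{8\iota}\,v_k$, and the rewards differ by at most $v_k$. So the kernels are $6\sqrt{|\mathcal S|\iota}\,v_k$-close in $\ell_1$. Telescoping the Bellman equations gives the first inequality in (ii).

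For the second, note that entrywise
$$\mathcal P^M\le(1+1/H)\mathcal P^{M'}+16H\iota\,v_k^2.$$
Apply this to the value function of the reward $v_k^2$ in $M$, which is at most $H$, and unroll as in Azar et al. (2017). This gives $\mathbb E^M_\nu[v_k^2]\le3(1+16H^2|\mathcal S|\iota)\,\mathbb E^{M'}_\nu[v_k^2]$. ∎

**Proof of Lemma A.1, countable case.** Let $\mathcal F$ consist of the $[0,H]$-valued functions obtained by averaging a score over $a\sim\nu_h(x)$, for $\nu\in\Pi_1$. These are given by a fixed semialgebraic function of $\phi(x,\cdot)$ and finitely many parameters. So (F2) applies to $\mathcal F$ and to $\{|f-f'|:f,f'\in\mathcal F\}$, with constants independent of $\mathcal S$.

Fix $h$ and $k$. Let $\phi_j$ and $x_j'$ be the feature and next state at step $h$ of episode $j$. Put $\Lambda=I+\sum_{j<k}\phi_j\phi_j^\top$ and $v_k=\|\phi\|_{\Lambda^{-1}}$. We claim that, with probability at least $1-\delta/(4Hk^2)$,
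$$\Big\|\sum_{j<k}\phi_j\big(f(x_j')-\langle\phi_j,\mu_h(f)\rangle\big)\Big\|_{\Lambda^{-1}}\le b_k\quad\text{for all }f\in\mathcal F,\tag{9}$$
where $\mu_h(f)=\sum_x\mu_h(x)f(x)$ and $b_k=\tilde O(1)$.

We use the coupling idea of Haghtalab et al. (2021). Let $\bar\mu$ be the distribution proportional to $\|\mu_h(\cdot)\|$. Every transition at step $h$ is dominated by $\sqrt d\,\bar\mu$, so it can be generated by rejection sampling from an i.i.d. sequence $X_l\sim\bar\mu$. With $\delta'=\delta/(12Hk^2)$, only the first $m=k\lceil\sqrt d\log(k/\delta')\rceil$ terms are used, except with probability $\delta'$.

Take a $1/m$-net of $\mathcal F$ in $L^1(\bar\mu)$. On the net, (9) follows from (F5) and a union bound. Replacing a net point $f_0$ by a nearby $f$ changes the left side by at most
$$\sum_{l\le m}|f-f_0|(X_l)+k\sqrt d/m,$$
which is uniformly $\tilde O(1)$ by (F2). This proves the claim.

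Let $\mathcal M_k$ contain the linear games that reproduce the observed rewards and satisfy (9) at every step. Part (i) follows from the claim, (F4) and (F5).

For $M,M'\in\mathcal M_k$ and $f\in\mathcal F$, put $\Delta=\mu_h^M(f)-\mu_h^{M'}(f)$. Then $\|(\Lambda-I)\Delta\|_{\Lambda^{-1}}\le2b_k$ and $\|\Delta\|\le2H\sqrt d$. Hence
$$|(\mathcal P_h^M-\mathcal P_h^{M'})f|\le(2b_k+2H\sqrt d)\,v_k.$$
Similarly, the rewards differ by at most $2\sqrt d\,v_k$. For $\nu\in\Pi_1$, the value functions of $r^i$ and of $v_k$ belong to $\mathcal F$ in either game. Telescoping the Bellman equations proves both inequalities in (ii). ∎

**Proof of Lemma A.2.** We work in $M$. Let $F_h$ be the value function of the uniform policy for the reward $v$. Put
$$\Phi=F_1(s_o),\qquad U_h=\{x:F_h(x)\ge2^{1-h}\Phi\}.$$
Define $\pi$ forward in $h$. Off $U_h$, tremble at rate $\eta$. On $U_h$, tremble at rate $\tau_h=\bar\tau$ if $\rho_h^\pi(U_h)\le\eta^H$, and at rate $\tau_h=\eta$ otherwise. Each $F_h$ is the average of a score, so $\pi\in\Pi_0$.

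*Gap.* Let $\tau(h,x)$ denote the rate. A unilateral deviation $\nu$ from $\pi$ satisfies $\rho_h^\nu(x)\le(|\mathcal A|/\eta)^{H-1}\rho_h^\pi(x)$. Hence $\mathbb E_\nu[\tau]\le2H|\mathcal A|^H\eta$, and this includes $\nu=\pi$.

Since $\bar\pi$ plays an equilibrium of every stage game, telescoping its value functions gives
$$V^i(\nu)\le V^i(\bar\pi)+nH\,\mathbb E_\nu[\tau],\qquad V^i(\pi)\ge V^i(\bar\pi)-nH\,\mathbb E_\pi[\tau].$$
The gap bound follows.

*Coverage.* Let $A_h$ be the expectation under $\pi$ of $F_h(x_h)\mathbf 1\{x_h\in U_h\}$, so $A_1=\Phi$ and $A_{H+1}=0$. Let $Y_h$ be the expectation of $v_h(x_h,a_h)$.

For $x\in U_h$, next states outside $U_{h+1}$ contribute at most half of $F_h(x)$. With $\Theta=2^{-H}\eta^{n+H}\Phi$, the two cases in the definition of $\tau_h$ give
$$Y_h+A_{h+1}\ge\tfrac12\tau_h^nA_h\ge\tfrac12\bar\tau^n\min\{A_h,\Theta\}.$$
So $S_h=A_h+\sum_{t<h}Y_t$ satisfies $S_{h+1}\ge\frac12\bar\tau^n\min\{S_h,\Theta\}$. Since $S_1\ge\Theta$, we obtain $\mathbb E_\pi[v]=S_{H+1}\ge(\bar\tau^n/2)^H\Theta$. ∎

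**Proof of Lemma A.3.** Halt the learner once it has chosen, but not yet played, a policy that would bring $\sum_kI(\pi^k)$ above $B$. The event in question is determined by the halted run. Coins with means $a,b\in[-1/2,1/2]$ have KL divergence at most $\frac43(a-b)^2$. By the chain rule, the two halted runs have divergence at most $4B/3$. Pinsker's inequality completes the proof. ∎

**Proof of Proposition 3.3.** Work on $\bigcap_k\mathcal E_k$. Let $w_k$ be the maximum of $\operatorname{Gap}_{M'}(\bar\pi)$ over $M,M'\in\bigcap_{j\le k}\mathcal M_j$ and equilibria $\bar\pi$ of $M$. This sequence is nonincreasing. Play a maximizer $\bar\pi$ with trembles at rate $\tau=w_k/(2nH)$. The resulting gap is at most $w_k+2nH^2\tau=(H+1)w_k$.

By Lemma A.1(ii), some unilateral deviation $\nu$ from $\bar\pi$, possibly $\bar\pi$ itself, has $4\beta_k\mathbb E_\nu[v_k]\ge w_k$. Moreover,
$$\pi_h^k(a|x)\ge\frac\tau{2|\mathcal A|}\,\nu_h(a|x).$$
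Hence $w_k^{H+2}=O(\beta_k^2)\,\mathbb E_{\pi^k}[v_k^2]$. Summing over episodes gives $kw_k^{H+2}=\tilde O(1)$.

If only the first step's actions matter, identify all joint actions at later steps. The factor $\tau$ is then lost only once, and the exponent $H+2$ becomes $3$. ∎
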